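# On Using Gaussian Elimination to Learn Disjoint DNF

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Learning, Membership Queries, Disjoint DNF, Linear Algebra.

## 1 Introduction

This note gives a short proof of Khardon's theorem [10] that Disjoint DNF can be learned in polynomial time from membership queries, under the uniform distribution. The learner makes one pass over the variables. At each variable it tabulates a few restrictions of the target on random points and keeps a basis for them. Its analysis consists of a dimension count, a union bound and a one-line induction. The same algorithm gives the other two results of [10], on exact learning of Disjoint $\log n$ DNF and on learning $\log n$ term DNF. The theorems are known, and the contribution is the proof, which uses no earlier learning result.

We work in the model of [10]. The learner sees the target only through membership queries, and it may output any hypothesis that can be evaluated in polynomial time. It is not told the number of terms.

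A DNF is *disjoint* if no input satisfies two of its terms. The proof in [10] discards the long terms and shows that what remains has a sparse Fourier spectrum. It then relies on Kushilevitz and Mansour [12] to locate the large coefficients, estimate them and round the resulting approximation. Jackson's algorithm for general DNF [8] adds boosting to that search. Bshouty and Mansour [6] use polynomial interpolation instead, and obtain an approximation under bounded product distributions. The proof below needs no truncation, no numerical estimates and no concentration inequality.

The closest earlier proof is that of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [2] (see also [3]). They learn Disjoint DNF as multiplicity automata, extending Angluin's method [1]. The rank bound in Lemma 2 and the representation of a function through a basis of prefixes come from that work. Their learner repeatedly proposes an automaton and repairs it. One must show that each counterexample yields a repair that raises the rank, and then simulate the equivalence queries by sampling. Here each level of the hypothesis is built once, so counterexamples, repairs and the simulation all disappear.

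The other ingredients also have precedents. Gopalan, Klivans and Meka [7] learn branching programs level by level, merging prefixes that nearly agree on random suffixes. Carrying a linear basis from one level to the next is familiar from identity testing [13] and reconstruction [9] of algebraic branching programs. Our union bound is the one behind Occam's razor [5].

### Restrictions and Learnability

Functions take values in $GF(2)$, and sums and spans of functions are over this field. An empty sum is $0$. For a function $f$ on $\{0,1\}^n$ and a string $u\in\{0,1\}^k$, define the *restriction*

$$f_u(x)=f(u_1,\ldots,u_k,x_{k+1},\ldots,x_n),\qquad x\in\{0,1\}^n .$$

Thus $f_\lambda=f$ for the empty string $\lambda$, and $f_u$ is the constant $f(u)$ when $|u|=n$. Any value of $f_u$ costs one membership query. Writing $ub$ for $u$ followed by the bit $b$, we have

$$f_u(x)=f_{ux_k}(x)\qquad\text{when } |u|=k-1. \tag{1}$$

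We say that $f$ has *rank at most $r$* if, for every $k$, the functions $f_u$ with $|u|=k$ span a space of dimension at most $r$.

**Definition 1** A class is *learnable under the uniform distribution* if some algorithm, given $0<\epsilon,\delta\le 1$ and membership queries to any $f$ in the class, finds with probability at least $1-\delta$ a hypothesis that differs from $f$ on less than an $\epsilon$ fraction of the inputs. Its time must be polynomial in $n$, the size of $f$, $1/\epsilon$ and $\log(1/\delta)$.

**Definition 2** A class is *exactly learnable* if the same holds with no parameter $\epsilon$ and with a hypothesis equal to $f$ everywhere.

**The algorithm.** Set $B_0=\{\lambda\}$. For $k=1,\ldots,n$, perform the following stage.

1. Let $C_k=\{u0,u1 : u\in B_{k-1}\}$ and $c=|C_k|$. Draw
$$N=\left\lceil \frac{cn}{\epsilon}\Big(c+\ln\frac n\delta\Big)\right\rceil$$
fresh, independent, uniform points. For each $u\in C_k$, query $f_u$ at all of them, obtaining a *row* of $N$ bits.

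2. By Gaussian elimination, choose $B_k\subseteq C_k$ whose rows are a basis for the span of all the rows. For each $u\in C_k$, find the set $R(u)\subseteq B_k$ whose rows sum to the row of $u$, and *record* the equation
$$f_u(x)=\sum_{v\in R(u)}f_v(x). \tag{2}$$

(If $c=0$, then $B_k$ is empty and nothing is recorded.) Finally, query $f(u)$ for $u\in B_n$ and output $h=h_\lambda$, where

$$h_u(x)=f(u)\quad (u\in B_n),\qquad\qquad h_u(x)=\sum_{v\in R(ux_k)}h_v(x)\quad (u\in B_{k-1}).$$

To evaluate $h(x)$, compute these bits level by level, from $B_n$ back to $B_0$.

**Lemma 1** *Let $f$ be any Boolean function, and call an input bad if it violates some recorded equation.*

*(a) If $x$ is not bad, then $h(x)=f(x)$.*

*(b) With probability at least $1-\delta$, less than an $\epsilon$ fraction of the inputs are bad.*

*(c) If $f$ has rank at most $r$, where $r\geq 1$, then running the algorithm and evaluating $h$ take time polynomial in $n,r,1/\epsilon$ and $\log(1/\delta)$.*

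**Proof:** (a) We show by downward induction on the level that $h_u(x)=f_u(x)$. For $u\in B_n$ this is the definition. For $u\in B_{k-1}$, the induction hypothesis, (2) and (1) give

$$h_u(x)=\sum_{v\in R(ux_k)}f_v(x)=f_{ux_k}(x)=f_u(x).$$

Now take $u=\lambda$.

(b) Consider a stage $k$ and condition on the earlier stages. This fixes $C_k$, and we may assume $c>0$. The span of $\{f_u:u\in C_k\}$ contains at most $2^c$ functions. A function that is nonzero on at least an $\epsilon/(cn)$ fraction of the inputs vanishes on all $N$ points with probability at most

$$e^{-N\epsilon/(cn)}\le e^{-c}\,\delta/n .$$

Hence, except with probability at most $\delta/n$, no such function in the span vanishes on the sample. The difference of the two sides of (2) lies in the span and does vanish on the sample. So each of the $c$ equations fails on less than an $\epsilon/(cn)$ fraction of the inputs, and the stage makes less than an $\epsilon/n$ fraction bad. Summing over the $n$ stages proves (b).

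(c) For $k\ge1$, the functions $f_u$ with $u\in B_k$ are linearly independent, because their rows are. Therefore $|B_k|\le r$, and $c\le 2r$ at every stage. The algorithm thus fills and eliminates $n$ matrices of polynomial size, and $h$ is evaluated by at most $nr$ sums of at most $r$ bits each. ■

## 2 The Learning Results

It remains to bound the rank. Fixing a prefix can do only two things to a conjunction: make it zero, or leave its literals on the remaining variables.

**Lemma 2** *A sum of $m$ conjunctions has rank at most $m$.*

**Proof:** Let $f=t_1+\cdots+t_m$ and fix $k$. Write $t_i=p_iq_i$, where $p_i$ is the product of the literals of $t_i$ on $x_1,\ldots,x_k$ and $q_i$ is the product of the others. For every $u\in\{0,1\}^k$, the restriction $f_u=\sum_i p_i(u)\,q_i$ lies in the span of $q_1,\ldots,q_m$. ■

**Theorem 1** *Disjoint DNF is learnable under the uniform distribution from membership queries alone.*

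**Proof:** At most one term is true on any input, so $t_1\vee\cdots\vee t_m=t_1+\cdots+t_m$. This function has rank at most $m$ by Lemma 2, and Lemma 1 applies. ■

Explicitly, for $m\ge1$ terms the algorithm makes $O\big(n^2m^2(m+\log(n/\delta))/\epsilon\big)$ queries.

**Theorem 2** *Disjoint DNF with at most $\log_2 n$ literals per term is exactly learnable from membership queries alone.*

**Proof:** Run the algorithm with $\epsilon=1/n$. The time is polynomial, as in Theorem 1. By Lemma 1 it suffices to show that if any input is bad, then at least a $1/n$ fraction of the inputs are bad.

Since $f$ is the sum of its terms, it is a multilinear polynomial over $GF(2)$ of degree at most $\log_2 n$. The same holds for its restrictions, and hence for the difference $g$ of the two sides of any recorded equation. Suppose $g\ne0$. We use the standard argument for the distance of Reed–Muller codes. Choose a monomial of $g$ of maximum degree $d$. However the variables outside this monomial are fixed, its coefficient remains $1$, so some setting of its $d$ variables makes $g=1$. The equation therefore fails on at least a $2^{-d}\ge1/n$ fraction of the inputs. ■

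For terms of length at most $a\log_2 n$, with $a$ a constant, the same proof works with $\epsilon=n^{-a}$.

The proof of Lemma 1 uses no property of the uniform distribution. If the points in step 1 are drawn from an arbitrary distribution $D$, it bounds the error under $D$. Thus the distribution-free form of Theorem 1, with random examples and membership queries, has the same proof. That form also follows from [2].

**Theorem 3** *DNF with at most $\log_2 n$ terms, disjoint or not, is learnable under the uniform distribution from membership queries alone.*

**Proof:** Over $GF(2)$,

$$t_1\vee\cdots\vee t_m=1+\prod_{i=1}^m(1+t_i)=\sum_{\emptyset\ne I\subseteq\{1,\ldots,m\}}\ \prod_{i\in I}t_i .$$

Each product on the right is a conjunction or zero. The rank is therefore at most $2^m\le n$ by Lemma 2, and Lemma 1 applies. ■

This expansion is the inclusion-exclusion step of [10], taken modulo 2. The class was first shown learnable by Blum and Rudich [4], and Kushilevitz [11] later gave a simpler algorithm for it.

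## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[2] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

[3] F. Bergadano, D. Catalano, and S. Varricchio. Learning sat-$k$-DNF formulas from membership queries. In *Proc. 28th ACM Symposium on Theory of Computing*, 1996.

[4] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. In *Proc. 24th ACM Symposium on Theory of Computing*, 1992.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[6] N. H. Bshouty and Y. Mansour. Simple learning algorithms for decision trees and multivariate polynomials. *SIAM Journal on Computing*, 31(6):1909–1925, 2002.

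[7] P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

[8] J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55(3):414–440, 1997.

[9] N. Kayal, V. Nair, C. Saha, and S. Tavenas. Reconstruction of full rank algebraic branching programs. In *Proc. 32nd Computational Complexity Conference*, 2017.

[10] R. Khardon. On using the Fourier transform to learn disjoint DNF. *Information Processing Letters*, 49(5):219–222, 1994.

[11] E. Kushilevitz. A simple algorithm for learning $O(\log n)$-term DNF. In *Proc. 9th Conference on Computational Learning Theory*, pages 266–269, 1996.

[12] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

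[13] R. Raz and A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Computational Complexity*, 14(1):1–19, 2005.
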